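\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathtt{M}}
\allowdisplaybreaks

\begin{document}

\title{A short proof of sharp monotonicity bounds for random objects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kurisu, Okamoto and Otsu (2026) obtain uniformly sharp bounds on the mean of a distribution-valued potential outcome under monotone treatment response (MTR), monotone treatment selection (MTS), a monotone instrumental variable (MIV), and MTR and MTS together. Their proof of the joint case rests on a seven-step argument by discretization, decomposition and weak compactness. We give an elementary proof of all four cases under the same hypotheses. A random quantile function is the image of its own mean under a random nondecreasing map whose expectation is the identity. Applying this map to the means of the other treatment groups produces the extremal counterfactuals directly. The results for interval-valued and compositional outcomes follow from the same construction.
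\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The monotone treatment response (MTR), monotone treatment selection (MTS) and monotone instrumental variable (MIV) assumptions of \cite{Manski97} and \cite{MP00} give simple bounds on the mean of a scalar potential outcome. \cite{KOO26}, henceforth KOO, carry these assumptions over to outcomes in a metric space. Their central result, Proposition~3, concerns outcomes that are probability distributions. It bounds the counterfactual mean quantile function and shows that each bound is attained by one counterfactual model at all quantile indices simultaneously.

The difficult case is attainability under MTR and MTS jointly. Each person must be given a sequence of quantile functions that increases with the treatment, passes through the observed outcome, and has prescribed group means. KOO prove that such sequences exist in their Lemma~B.1. They discretize the quantile functions, prove a decomposition property for monotone vectors, extend it to ordered tuples by induction, extract a weak limit in a product $L^2$ space, and select regular versions of that limit. We know of no other proof.

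This paper replaces that argument by a formula. Let $m_d$ be the mean observed quantile function in treatment group $d$. Within that group, the observed quantile function can be written as $\Phi_d\circ m_d$, where $\Phi_d$ is a random nondecreasing map with $\E[\Phi_d(y)\mid D=d]=y$. The lower and upper bounds are then attained by taking the outcome under treatment $s$ to be
\[
\Phi_D\circ m_{D\wedge s}\qquad\text{and}\qquad \Phi_D\circ m_{D\vee s},
\]
respectively. The construction of $\Phi_d$ uses only one-sided limits of monotone functions and bounded convergence.

The approach has two further advantages. First, all of the extremal models are functions of the observed variables, so the abstract description of identified sets in KOO's Lemma~A.1 is not needed. Second, the same models give KOO's sharpness results for intervals and compositions, which they prove by separate constructions.

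Our argument draws on several earlier ideas. The bounds are those of KOO, and the proofs of their validity are the scalar arguments of \cite{Manski97} and \cite{MP00}. We keep KOO's extremal models for MTR alone and MTS alone, which are already simple. We also keep their parametrization of the MIV case, for which we compute the envelopes by a recursion. The representation $\Phi_d\circ m_d$ is an analogue, for arbitrarily many functions, of the fact that two comonotonic functions are nondecreasing functions of their sum \citep[Proposition~4.5]{Denneberg94}. It is also close to the fact that, under regularity conditions, the optimal transport maps out of a Wasserstein barycenter average to the identity \citep{AC11,BK18}. Here the maps are needed without such conditions, and off the support of the barycenter. To define them we interpolate across jumps, as in the distributional transform \citep{Ruschendorf09}. None of these results is assumed in the proofs.

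Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:gen} states the representation. Section~\ref{sec:dist} presents the main result. Section~\ref{sec:other} draws the consequences for other outcomes, and Section~\ref{sec:conclusion} concludes. The proofs are in Appendix~\ref{sec:proof}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Random quantile functions}

Fix real numbers $K_0\le K_1$, and let $\cQ$ be the set of nondecreasing, left-continuous functions from $(0,1)$ to $[K_0,K_1]$. These are the quantile functions of the distributions on $[K_0,K_1]$, and their $L^2$ distance is the 2-Wasserstein distance. Inequalities between functions are understood at every point.

A $\cQ$-valued map $X$ is Borel measurable for this distance if and only if every $X(q)$ is a random variable. Indeed, $X(q)=\lim_n n\int_{q-1/n}^qX(r)\,dr$, and $X$ is the $L^2$ limit of step functions formed from its values on finite grids. The mean $q\mapsto\E[X(q)]$ belongs to $\cQ$ by bounded convergence. It is the quantile function of the Fr\'echet mean.

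\subsection{MTR, MTS, and MIV}

Let $\cT,\cZ\subset\mathbb R$ be finite, and label $\cZ=\{1,\dots,n\}$. We observe a treatment $D\in\cT$, an outcome $Q\in\cQ$ and, where relevant, an instrument $Z\in\cZ$. Throughout, $\PP[D=d]>0$ for all $d\in\cT$. We take $|\cT|\ge2$, since otherwise nothing is unobserved. Write
\[
m_d=\E[Q\mid D=d]\in\cQ .
\]
A \emph{model} is a family $H=(H^s)_{s\in\cT}$ of random elements of $\cQ$, defined jointly with a triple $(Q,D,Z)$ that has the observed law, such that $H^D=Q$ almost surely. We consider the following restrictions on a model.

\begin{assumption}[MTR]
Almost surely, $H^s$ is nondecreasing in $s$.
\end{assumption}

\begin{assumption}[MTS]
For each $s$, $\E[H^s\mid D=d]$ is nondecreasing in $d$.
\end{assumption}

\begin{assumption}[MIV]
For each $s$, $\E[H^s\mid Z=z]$ is nondecreasing in $z$.
\end{assumption}

For $\M\in\{\mathtt{MTR},\mathtt{MTS},\mathtt{MIV},\mathtt{MTR+MTS}\}$, the phrase ``under $\M$'' means that the true potential outcomes form a model satisfying $\M$. Under MIV we also require, as KOO do, that $\PP[D=d,Z=z]>0$ for all $(d,z)$.

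\begin{definition}[Uniformly sharp bounds]
The sharp identified set at treatment $t$ consists of the functions $\E[H^t]$, where $H$ ranges over the models satisfying $\M$. Its least and greatest elements in the pointwise order, if they exist, are the \emph{uniformly sharp} lower and upper bounds.
\end{definition}

\section{General construction}\label{sec:gen}

The proof rests on one lemma.

\begin{lemma}\label{lem:map}
Let $X$ be a random element of $\cQ$ with mean $m$. There is a random nondecreasing, left-continuous map $\Phi:[K_0,K_1]\to[K_0,K_1]$, with each $\Phi(y)$ a measurable function of $X$, such that
\[
\E[\Phi(y)]=y\ \text{ for every }y\in[K_0,K_1],\qquad \Phi\circ m=X\ \text{ almost surely}.
\]
\end{lemma}

If $m$ increases continuously and strictly from $K_0$ to $K_1$, then $\Phi$ is simply $X\circ m^{-1}$ on $(K_0,K_1)$. In general one only has to fill in the values that $m$ skips.

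For any $h\in\cQ$, the composition $\Phi\circ h$ is a random element of $\cQ$ with mean $h$, and $h\le h'$ implies $\Phi\circ h\le\Phi\circ h'$. In particular, if $h_1\le\dots\le h_r=m$, then $\Phi\circ h_1\le\dots\le\Phi\circ h_r=X$ have means $h_1,\dots,h_r$. This recovers KOO's Lemma~B.1.

\begin{example}
Let $[K_0,K_1]=[0,1]$, and let $X$ equal the constant $1$ or the step $\one\{q>1/2\}$, each with probability $1/2$. Then $m$ steps from $1/2$ to $1$. Suppose that the mean is to be lowered to $h\equiv1/2$. The shift $X-m+h$ and the rescaling $Xh/m$ both fail, because they turn the first realization into a function that steps down. The lemma gives $\Phi(y)=\min\{2y,1\}$ for the first realization and $\Phi(y)=\max\{2y-1,0\}$ for the second. Thus $\Phi\circ h$ is the constant $1$ or the constant $0$, lies below $X$, and has mean $h$.\hfill\qed
\end{example}

\section{Distributional outcomes}\label{sec:dist}

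For the MIV case, let $v=(v_z)_{z\in\cZ}\in\cQ^n$ and set
\[
A_z^t=\E[Q\one\{D=t\}\mid Z=z],\qquad \pi_z^t=\PP[D\ne t\mid Z=z]>0,\qquad g_z^t(v)=A_z^t+\pi_z^tv_z .
\]
Let $\cV_t=\{v\in\cQ^n: g_1^t(v)\le\dots\le g_n^t(v)\}$. Its pointwise envelopes are $\ell_z^t(q)=\inf_{v\in\cV_t}v_z(q)$ and $u_z^t(q)=\sup_{v\in\cV_t}v_z(q)$. We can now state the main result.

\begin{proposition}[KOO, Proposition 3]\label{prop:dist}
For each $t\in\cT$, the following are the uniformly sharp lower and upper bounds on the mean quantile function at treatment $t$.
\begin{description}
\item[(i)] Under MTR,
\begin{align*}
\underline Q_{\mathtt{MTR}}(\cdot\,;t)&=\E[Q\one\{D\le t\}]+K_0\PP[D>t],\\
\overline Q_{\mathtt{MTR}}(\cdot\,;t)&=\E[Q\one\{D\ge t\}]+K_1\PP[D<t].
\end{align*}
\item[(ii)] Under MTS,
\begin{align*}
\underline Q_{\mathtt{MTS}}(\cdot\,;t)&=m_t\PP[D\ge t]+K_0\PP[D<t],\\
\overline Q_{\mathtt{MTS}}(\cdot\,;t)&=m_t\PP[D\le t]+K_1\PP[D>t].
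\end{align*}
\item[(iii)] Under MIV,
\[
\underline Q_{\mathtt{MIV}}(\cdot\,;t)=\sum_{z\in\cZ}g_z^t(\ell^t)\PP[Z=z],\qquad
\overline Q_{\mathtt{MIV}}(\cdot\,;t)=\sum_{z\in\cZ}g_z^t(u^t)\PP[Z=z].
\]
\item[(iv)] Under MTR and MTS,
\begin{align*}
\underline Q_{\mathtt{MTR+MTS}}(\cdot\,;t)&=\sum_{d<t}m_d\PP[D=d]+m_t\PP[D\ge t],\\
\overline Q_{\mathtt{MTR+MTS}}(\cdot\,;t)&=\sum_{d>t}m_d\PP[D=d]+m_t\PP[D\le t].
\end{align*}
In this part, $K_0$ and $K_1$ need not be known.
\end{description}
\end{proposition}

The proof verifies that the bounds are attained by the following models $\underline H$ and $\overline H$. Both $\underline H^s$ and $\overline H^s$ equal $Q$ on $\{D=s\}$, and elsewhere they are given by
\begin{equation}\label{eq:models}
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|cc|cc}
 & \multicolumn{2}{c|}{\underline H^s} & \multicolumn{2}{c}{\overline H^s}\\
 & D<s & D>s & D<s & D>s\\ \hline
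\mathtt{MTR} & Q & K_0 & K_1 & Q\\
\mathtt{MTS} & K_0 & m_s & m_s & K_1\\
\mathtt{MIV} & \ell_Z^s & \ell_Z^s & u_Z^s & u_Z^s\\
\mathtt{MTR+MTS} & Q & \Phi_D\circ m_s & \Phi_D\circ m_s & Q
\end{array}
\end{equation}
Here $\Phi_d$ is the map of Lemma~\ref{lem:map} for $X=Q$ under $\PP[\,\cdot\mid D=d]$.

\begin{remark}
KOO's Remark~3.1 points out that their sharpness proof depends on $\cT$ being finite. Our proof of part (iv) does not. Let $\cT\subseteq\mathbb R$ be Borel, fix a regular conditional law of $Q$ given $D=d$, and require models to match it and to satisfy the restrictions for every $d$. The numbers $a$ and $\theta$ in the proof of Lemma~\ref{lem:map} are explicit Borel functions of $(d,y)$, so $\Phi_d(y)$ is jointly measurable in $(d,Q,y)$. The proof of part (iv) then applies unchanged and gives the uniformly sharp bounds $\E[m_{D\wedge t}]$ and $\E[m_{D\vee t}]$.
\end{remark}

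\section{Interval outcomes and other random objects}\label{sec:other}

This section is not needed for Proposition~\ref{prop:dist}. It shows that KOO's other three propositions follow from the models in \eqref{eq:models}.

For an observed scalar $W\in[K_0,K_1]$, let $\underline b_\M(W;t)$ and $\overline b_\M(W;t)$ denote the Manski--Pepper bounds. For $\M\ne\mathtt{MIV}$, they are the formulas of Proposition~\ref{prop:dist} with $W$ in place of $Q$. For MIV, they are
\begin{align*}
\underline b_{\mathtt{MIV}}(W;t)&=\sum_{z}\PP[Z=z]\max_{z'\le z}\E[W\one\{D=t\}+K_0\one\{D\ne t\}\mid Z=z'],\\
\overline b_{\mathtt{MIV}}(W;t)&=\sum_{z}\PP[Z=z]\min_{z'\ge z}\E[W\one\{D=t\}+K_1\one\{D\ne t\}\mid Z=z'].
\end{align*}

First, let the potential outcomes be intervals $[L(s),U(s)]\subseteq[K_0,K_1]$, with observed value $[L,U]$. In the support-function metric, which is the Euclidean distance between pairs of endpoints, the Fr\'echet mean is $[\E L(t),\E U(t)]$. The \emph{sharp outer interval} is the member of its sharp identified set that contains all other members.

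\begin{proposition}[KOO, Proposition 4]\label{prop:int}
If $\M$ is imposed on both endpoints, the sharp outer interval is $[\underline b_\M(L;t),\overline b_\M(U;t)]$.
\end{proposition}

Next, let $\Psi$ be an isometry from an outcome space $\mathcal Y$ onto a closed convex subset of a separable space $L^2(\cK,\nu)$, with $\nu$ $\sigma$-finite. Suppose that $X^s=\Psi(Y(s))$ satisfies $\E\|X^s\|^2<\infty$, and write $X=X^D$. Suppose also that, for almost every $k$, $X^s(k)$ lies almost surely between given finite limits that are measurable in $k$ and free of $s$. Partition $\cK$ measurably into $\cK_+$, $\cK_-$ and $\cK_0$, with $\cK_0=\varnothing$ if $\M=\mathtt{MTR+MTS}$. Impose $\M$ on $X^s(k)$ for almost every $k\in\cK_+$, and on $-X^s(k)$ for almost every $k\in\cK_-$.

Let $\mathcal B_\M(t)$ be the set of $x\in L^2(\cK,\nu)$ such that, for almost every $k$:
\begin{itemize}
\item if $k\in\cK_+$, then $x(k)$ lies within the scalar bounds for $X(k)$;
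\item if $k\in\cK_-$, then $-x(k)$ lies within the scalar bounds for $-X(k)$;
\item if $k\in\cK_0$, then $x(k)$ lies within the no-assumption bounds for $X(k)$, which are the MIV bounds for a constant instrument.
\end{itemize}
In each case, $K_0$ and $K_1$ are the support limits of the scalar concerned.

\begin{proposition}[KOO, Propositions 1 and 2]\label{prop:gen}
The Fr\'echet mean of $Y(t)$ is $\Psi^{-1}(\E[X^t])$, and $\E[X^t]\in\Psi(\mathcal Y)\cap\mathcal B_\M(t)$. If the embedding space is $\mathbb R^p$ and $\Psi(\mathcal Y)=\mathbb R^p$, as for compositions in the Aitchison metric, then $\mathcal B_\M(t)$ and $\Psi^{-1}(\mathcal B_\M(t))$ are the sharp identified sets for $\E[X^t]$ and for the Fr\'echet mean.
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

Composition with a single random monotone map turns ordered mean quantile functions into ordered individual quantile functions while preserving the observed outcome. Sharpness under joint MTR and MTS therefore reduces to the monotonicity of $m_{d\wedge s}$ and $m_{d\vee s}$ in their two indices. Because the extremal models are functions of the data, they also serve for intervals and compositions.

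\appendix

\section{Proofs}\label{sec:proof}

\begin{proof}[Proof of Lemma \ref{lem:map}]
Extend $X$ and $m$ to $\mathbb R$ by the value $K_0$ for $q\le0$ and $K_1$ for $q\ge1$. Consider the random variables
\[
\xi_{a,\theta}=(1-\theta)X(a-)+\theta X(a+),\qquad (a,\theta)\in[0,1]^2 .
\]
They are nondecreasing in $\theta$, and $\xi_{a,\theta}\le X(a+)\le X(a'-)\le\xi_{a',\theta'}$ whenever $a<a'$. Thus, of any two members $\xi,\xi'$ of this family, one lies below the other at every sample point. Consequently,
\begin{equation}\label{eq:chain}
\E[\xi]<\E[\xi']\quad\Longrightarrow\quad \xi\le\xi'\ \text{ at every sample point}.
\end{equation}

Given $y\in[K_0,K_1]$, let $a=\sup\{q\in[0,1]:m(q)\le y\}$, so that $m(a-)\le y\le m(a+)$. Put
\[
S(y)=\xi_{a,\theta},\qquad \theta=\frac{y-m(a-)}{m(a+)-m(a-)}\quad(\text{with }0/0=0).
\]
Bounded convergence gives $\E[X(a\pm)]=m(a\pm)$, so $\E[S(y)]=y$. By \eqref{eq:chain}, $S$ is nondecreasing. Define $\Phi(K_0)=K_0$ and $\Phi(y)=S(y-)$ for $y>K_0$. Then $\Phi$ is nondecreasing and left-continuous, each $\Phi(y)$ is a measurable function of $X$, and $\E[\Phi(y)]=y$ by bounded convergence.

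Finally, fix $q\in(0,1)$. The variable $X(q)=\xi_{q,0}$ belongs to the family and has mean $m(q)$. By \eqref{eq:chain}, $S(y)\le X(q)$ for all $y<m(q)$, and hence $\Phi(m(q))\le X(q)$. The two sides have the same mean, so they agree almost surely. Almost surely, then, $\Phi\circ m$ and $X$ agree at all rational $q\in(0,1)$. Both are left-continuous, so they agree on $(0,1)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dist}]
In each part, $H$ is an arbitrary model satisfying the restriction, and $\underline H,\overline H$ are given by \eqref{eq:models}. We show that $\underline H$ and $\overline H$ are models satisfying the restriction, and that $\E[\underline H^t]\le\E[H^t]\le\E[\overline H^t]$, where the outer terms are the stated bounds.

\medskip\noindent\textit{Proof of part (i)}.
As $s$ increases, $\underline H^s$ steps from $K_0$ to $Q$ and $\overline H^s$ steps from $Q$ to $K_1$, so both satisfy MTR. Since $H$ satisfies MTR and $H^D=Q$, we have $\underline H^t\le H^t\le\overline H^t$ almost surely. Take expectations.

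\medskip\noindent\textit{Proof of part (ii)}.
We have
\[
\E[\underline H^s\mid D=d]=\begin{cases}K_0,&d<s,\\ m_s,&d\ge s,\end{cases}
\qquad
\E[\overline H^s\mid D=d]=\begin{cases}m_s,&d\le s,\\ K_1,&d>s,\end{cases}
\]
so both models satisfy MTS. The mean $\E[H^t\mid D=d]$ is nondecreasing in $d$ and equals $m_t$ at $d=t$. It therefore lies between these two expressions with $s=t$. Average over $d$.

\medskip\noindent\textit{Proof of part (iii)}.
For any model $G$, the functions $v_z^s=\E[G^s\mid D\ne s,Z=z]\in\cQ$ satisfy $\E[G^s\mid Z=z]=g_z^s(v^s)$. Thus $G$ satisfies MIV if and only if $v^s\in\cV_s$ for every $s$. In particular, each $\cV_s$ is nonempty. Since $g_z^t(v)$ is nondecreasing in $v$, it remains only to show that $\ell^s,u^s\in\cV_s$.

Fix $s$ and drop it from the notation. Starting from $\lambda_1=K_0$ and $\mu_n=K_1$, define recursively
\begin{align*}
\lambda_z(q)&=K_0\vee\sup_{0<r\le q}\frac{A_{z-1}(r)+\pi_{z-1}\lambda_{z-1}(r)-A_z(r)}{\pi_z},\\
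\mu_z(q)&=K_1\wedge\inf_{q\le r<1}\frac{A_{z+1}(r)+\pi_{z+1}\mu_{z+1}(r)-A_z(r)}{\pi_z}.
\end{align*}
These functions are nondecreasing. They are left-continuous by induction, because the supremum and infimum of a left-continuous $f$ over $[q',q]$ tend to $f(q)$ as $q'\uparrow q$.

Let $v\in\cV$. If $\lambda_{z-1}\le v_{z-1}$, the first fraction is at most $v_z(r)\le v_z(q)$. If $\mu_{z+1}\ge v_{z+1}$, the second is at least $v_z(r)\ge v_z(q)$. By induction,
\[
K_0\le\lambda_z\le v_z\le\mu_z\le K_1\qquad\text{for all }z,
\]
so $\lambda,\mu\in\cQ^n$. Taking $r=q$ in the recursions gives $g_{z-1}(\lambda)\le g_z(\lambda)$ and $g_z(\mu)\le g_{z+1}(\mu)$. Hence $\lambda$ and $\mu$ are the least and greatest elements of $\cV$, and they equal $\ell$ and $u$.

\medskip\noindent\textit{Proof of part (iv)}.
For $d\le s$, MTR and MTS give
\[
m_d\le\E[H^s\mid D=d]\le m_s,\qquad m_d\le\E[H^d\mid D=s]\le m_s .
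\]
Thus $m_d$ is nondecreasing in $d$, and $m_{d\wedge t}\le\E[H^t\mid D=d]\le m_{d\vee t}$ for all $d$. Averaging over $d$ gives $\E[m_{D\wedge t}]\le\E[H^t]\le\E[m_{D\vee t}]$. These are the stated bounds, and their derivation has not used the support limits of $H$.

By Lemma~\ref{lem:map}, $\Phi_D\circ m_D=Q$ almost surely, so the last row of \eqref{eq:models} reads
\[
\underline H^s=\Phi_D\circ m_{D\wedge s},\qquad \overline H^s=\Phi_D\circ m_{D\vee s}.
\]
These are compositions of nondecreasing, left-continuous maps, so they are random elements of $\cQ$. They are nondecreasing in $s$ because $\Phi_D$ and $d\mapsto m_d$ are nondecreasing, so MTR holds. By Lemma~\ref{lem:map}, their means given $D=d$ are $m_{d\wedge s}$ and $m_{d\vee s}$. These are nondecreasing in $d$, so MTS holds, and at $s=t$ they average to the two bounds.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:int}]
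Identify an interval $[l,u]$ with the element of $\cQ$ equal to $l$ on $(0,1/2]$ and to $u$ on $(1/2,1)$. An interval model satisfying $\M$ becomes a model satisfying $\M$. By Proposition~\ref{prop:dist}, its Fr\'echet mean is contained in
\[
I=[\underline Q_\M(1/4;t),\overline Q_\M(3/4;t)].
\]
In every row of \eqref{eq:models} we have $\underline H^s\le\overline H^s$ almost surely, so $\underline H^s(1/4)\le\overline H^s(3/4)$. The intervals $[\underline H^s(1/4),\overline H^s(3/4)]$ equal $[L,U]$ at $s=D$, satisfy $\M$ at each endpoint, and have Fr\'echet mean $I$ at $s=t$. Thus $I$ is the sharp outer interval.

For $\M\ne\mathtt{MIV}$, its endpoints are $\underline b_\M(L;t)$ and $\overline b_\M(U;t)$ by definition. Under MIV, $A_z$ is constant on $(0,1/2]$, and by induction so is $\lambda_z$. On that set the first recursion becomes $g_z(\lambda)=(A_z+\pi_zK_0)\vee g_{z-1}(\lambda)$, which yields $\underline b_{\mathtt{MIV}}(L;t)$. In the same way, on $(1/2,1)$ the second becomes $g_z(\mu)=(A_z+\pi_zK_1)\wedge g_{z+1}(\mu)$, which yields $\overline b_{\mathtt{MIV}}(U;t)$.
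\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gen}]
Taking $L=U=W$ in the preceding proof shows that the scalar bounds are valid. It also shows that they are attained by the scalar models $\underline H^s(1/4)$ and $\overline H^s(3/4)$, which are functions of $(W,D,Z)$.

By Fubini's theorem, scalar validity applies at almost every $k$, so $\E[X^t]\in\mathcal B_\M(t)$. Since $\Psi(\mathcal Y)$ is closed and convex, it contains $\E[X^t]$. The identity $\E\|X^t-x\|^2=\E\|X^t-\E X^t\|^2+\|\E X^t-x\|^2$ then identifies the Fr\'echet mean.

Now let $\Psi(\mathcal Y)=\mathbb R^p$ and $x\in\mathcal B_\M(t)$, and change the signs of the coordinates in $\cK_-$. For each $k$, some convex combination of the two extremal scalar models has mean $x(k)$ at $t$. It still equals $X(k)$ at $s=D$ and obeys the support and monotonicity restrictions on that coordinate. These $p$ combinations are functions of the same variables $(X,D,Z)$, so together they form an $\mathbb R^p$-valued model with mean $x$ at $t$. Restoring the signs and applying $\Psi^{-1}$ gives the required potential outcomes.
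\end{proof}

\end{document}
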